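\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lse}{\mathrm{lse}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde{O}}

\title{The Sample Complexity of Multi-Distribution Learning\\ in General-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-distribution learning is a zero-sum game in which a learner picks a hypothesis and an adversary picks one of $k$ unknown distributions. For a class of VC dimension $d$, it can be solved with $\tO(\eps^{-2}(d+k))$ samples. We determine what becomes of this additive rate when the distribution is picked by an agent with an arbitrary utility of its own. For coarse correlated equilibria, the same rate holds in every such game and is attained with an ERM oracle. With $n$ agents, and hence $k^n$ distributions, $\tO(\eps^{-2}(n^2d+n^3k))$ samples suffice. For mixed Nash equilibria, the sample complexity is $\Theta(\eps^{-2}dk)$ once $d\ge C\ln k$, so adaptive sampling saves only a constant factor. The upper bounds rest on a damped form of Hedge whose trajectory is short for every sequence of payoffs.
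\end{abstract}

\section{Introduction}
The data that a model meets is often selected by someone with a stake in its predictions. \emph{Multi-distribution learning} (MDL) \cite{BHPQ17,HJZ22} treats the case where this party is hostile. There are $k$ unknown distributions, the learner samples from them on demand, and it seeks a randomized hypothesis whose worst risk is within $\eps$ of the best in a class $\cH$. Awasthi, Haghtalab and Zhao \cite{AHZ23} asked whether, for VC dimension $d$, the cost can be made additive in $d$ and $k$ while keeping the rate $\eps^{-2}$. Zhang, Zhan, Chen, Du and Lee \cite{ZZCDL24} proved the bound $\tO(\eps^{-2}(d+k))$. Peng \cite{Pen24} independently proved it up to a factor $(k/\eps)^{o(1)}$.

Both proofs depend on the game being zero-sum. The slower algorithms that preceded them do not, and they find equilibria against an opponent with any objective. We ask whether the additive rate belongs to minimax problems or to games in general.

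\paragraph{Problem Statement.}
Let $\cH\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension $d\geq 1$. A datapoint $z$ consists of features $x$, a label $y\in\{\pm1\}$ and arbitrary side information. A \emph{multi-distribution game} is played by a learner and $n$ agents. The learner picks $h\in\cH$, and each agent $p\in[n]$ picks an action $i_p\in[k]$, where $k\ge2$. The profile $i\in[k]^n$ selects an unknown distribution $D_i$ over datapoints. The learner's risk and the agents' utilities are
\[
\cL_i(h)=\Pr_{z\sim D_i}[h(x)\ne y],\qquad \cU_{p,i}(h)=\E_{z\sim D_i}[u_p(h,z)],
\]
where the $u_p$ are known functions with values in $[0,1]$. We assume nothing else about them. For a distribution $w$ over profiles, $D_w$ is the corresponding mixture and $\cL_w$ is the risk on it. We take $n=1$ unless stated otherwise.

\begin{definition}[Equilibria]
A distribution $\pi$ over pairs $(h,i)\in\cH\times[k]^n$ is an \emph{$\eps$-coarse correlated equilibrium} ($\eps$-CCE) if $\E_\pi[\cL_i(h)]\le\E_\pi[\cL_i(h')]+\eps$ for all $h'\in\cH$ and, for every agent $p$,
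\[
\Reg_p(\pi):=\max_{j\in[k]}\ \E_\pi\big[\cU_{p,(j,i_{-p})}(h)-\cU_{p,i}(h)\big]\le\eps .
\]
It is an \emph{$\eps$-Nash equilibrium} if it is also a product distribution.
\end{definition}

An algorithm draws datapoints one at a time from distributions that it chooses adaptively. Its sample complexity is the worst-case number of draws. MDL is the case $u(h,z)=\one[h(x)\ne y]$. There, the marginals of an $\eps$-CCE form a $2\eps$-Nash equilibrium, and the marginal on $\cH$ is a $2\eps$-optimal solution.

\begin{problem}
Can equilibria of general-sum multi-distribution games be found with $\tO(\eps^{-2}(d+k))$ samples?
\end{problem}

Table~\ref{tab:bounds} lists the known bounds and ours. Rows 1 and 2 were proved for MDL, but their arguments bound each player's regret separately and so also yield a CCE. We know of no better earlier bounds for general-sum games. The first pays the product $dk$, and the second pays $\eps^{-4}$.

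\begin{table}[htbp]
\centering
\caption{Sample complexity of multi-distribution games. $\tO$ hides factors polylogarithmic in $n,d,k,1/\eps$ and $1/\delta$. Row 7 is for constant $\delta$.}
\label{tab:bounds}
\small
\begin{tabular}{lllll}
\toprule
&\textbf{Bound}&\textbf{Solution}&\textbf{Assumption}&\textbf{Citation}\\
\midrule
1.&$\tO(\eps^{-2}(d+k)+\eps^{-1}dk)$&CCE&None&\cite{HJZ22}\\
2.&$\tO(\eps^{-4}d+\eps^{-2}k)$&CCE&None&\cite{AHZ23}\\
3.&$\tO(\eps^{-2}(d+k))$&MDL&Zero-sum&\cite{ZZCDL24}\\
4.&$\Omega(\eps^{-2}(d+k))$&MDL, hence CCE&None&\cite{HJZ22}\\
\midrule
5.&$\tO(\eps^{-2}(d+k))$&CCE&None&(Theorem~\ref{thm:cce})\\
6.&$\tO(\eps^{-2}(n^2d+n^3k))$&CCE&$n$ agents&(Theorem~\ref{thm:many})\\
7.&$\Theta(\eps^{-2}dk)$&Nash&$u=u(h(x),z)$, $d\ge C\ln k$&(Theorem~\ref{thm:nash})\\
\bottomrule
\end{tabular}
\end{table}

Our first result removes the zero-sum assumption and matches Row 4 up to logarithms.

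\begin{theorem}\label{thm:cce}
Let $\eps,\delta\in(0,1)$ and $\Lambda=\ln(\eps^{-1}\ln(3k))$. In every multi-distribution game with one agent, Algorithm~\ref{alg:damped} returns an $\eps$-CCE with probability at least $1-\delta$, using
\[
O\Big(\eps^{-2}\Big(\Lambda^3\ln(k)\big(d+\Lambda+\ln(1/\delta)\big)+k\ln\frac{k}{\eps\delta}\Big)\Big)
\]
samples. It accesses $\cH$ through $O(\eps^{-2}\ln k)$ calls to a weighted ERM oracle. On the same event, its output is a mixture of profiles $(h,w)$ in each of which $h$ is an $\eps$-best response to $w$.
\end{theorem}

The bound is within a factor $O(\Lambda^4)$ of the one conjectured for MDL in \cite{AHZ23}. In particular, it gives a short new proof of Row 3. With several agents there are exponentially many distributions, yet the cost remains polynomial in $n$ and additive in $d$ and $k$.

\begin{theorem}\label{thm:many}
In every multi-distribution game with $n$ agents, an $\eps$-CCE can be found with probability at least $1-\delta$ using $\tO(\eps^{-2}(n^2d+n^3k))$ samples.
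\end{theorem}

Correlation is essential to these results. Without it, one cannot do better than to learn every distribution separately.

\begin{theorem}\label{thm:nash}
There are universal constants $c,C>0$ such that the following holds for all $k\ge10$, $d\ge C\ln k$ and $\eps\le c$. There are a class with $|\cH|\le 2^d$ and a utility of the form $u(h(x),z)$ for which finding an $\eps$-Nash equilibrium with probability $2/3$ requires $c\,\eps^{-2}dk$ samples. Conversely, $O(\eps^{-2}k(d+\ln(k/\delta)))$ non-adaptive samples suffice, with probability $1-\delta$, for every class of VC dimension $d$ and every utility of this form.
\end{theorem}

\paragraph{Applications.}
In \emph{strategic classification} \cite{HMPW16}, a population changes its behavior to obtain favorable predictions, whether or not they are correct. If it has $k$ possible behaviors with unknown effects on the data, the result is a general-sum multi-distribution game. No-regret learning is known to stabilize such feedback loops \cite{FP26}, but VC classes need not be online learnable. Theorems~\ref{thm:cce} and~\ref{thm:many} find equilibria for one or several populations under the VC assumption alone.

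General-sum games also arise when a model is \emph{trained on one criterion and audited on another}, as in the proxy-Lagrangian method \cite{CJS19}. Let $u$ be an audited cost. Suppose that, on every mixture, all hypotheses of $\eps$-optimal risk have average cost at most $\alpha$. Then Theorem~\ref{thm:cce} returns a randomized hypothesis of cost at most $\alpha+\eps$ on each of the $k$ distributions. The cost need not satisfy any uniform convergence bound.

\section{Overview of the Approach}

\paragraph{Game dynamics.}
We start from the template of Row 2. The agent holds a vector $G$ of scaled cumulative regrets and plays the Hedge distribution $w\propto\exp(G)$ \cite{FS97}. The learner best responds. This takes about $\eps^{-2}\ln k$ rounds, so the learner cannot afford $\eps^{-2}d$ new samples in each round.

Zhang et al.\ reuse samples by proving that $\sum_i\max_t w^{(t)}_i$ is polylogarithmic. Their proof exploits the fact that, in a zero-sum game, the agent is climbing the concave function $w\mapsto\min_h\cL_w(h)$. The abstraction of their method in \cite{HMQ25} also assumes concavity. A general-sum game has no such function, and Hedge need not converge in it \cite{DFPPV10}. Nor can we simply ask the learner for low regret on all sequences \cite[Proposition 1]{AHZ23}. We therefore change the agent's algorithm.

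\paragraph{Damping.}
For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Given the regret vector $g^{(t)}$ of round $t\le T$, we update
\[
G^{(t)}=(1-\beta)\big(G^{(t-1)}+\eta g^{(t)}\big)+\beta\,G^{(t^-)},\qquad \beta\approx1/\log_2T .
\]
A Hedge step leaves the potential $\ln\sum_j e^{G_j}$ unchanged to first order. Retreating toward $G^{(t^-)}$ cuts across a chord of this convex function and gains $\beta\,\KL(w^{(t)}\|w^{(t^-)})$.

The state is always a sum of past regret vectors with weights between $\eta/4$ and $\eta$. Hence the potential bounds the regret of a weighted average of past play, and we may stop once it is sufficiently negative. Every movement of $w$ is thus progress toward stopping. This gives
\[
\textstyle\sum_t\|w^{(t)}-w^{(t^-)}\|_1^2=O(\ln(k)\log T)
\]
up to the stopping time, whatever the payoffs are (Lemma~\ref{lem:move}).

\paragraph{Paying for movement.}
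The learner estimates the difference $\cL_{w^{(t)}}-\cL_{w^{(t^-)}}$ from fresh samples. Uniform accuracy $\eps$ costs about $\eps^{-2}d\,\|w^{(t)}-w^{(t^-)}\|_1^2$ samples, so the bound above controls the total. Each risk $\cL_{w^{(t)}}$ is the initial risk plus at most $\log_2T$ such differences, so the errors grow only logarithmically.

\paragraph{Several agents.}
With a sum of potentials, one agent's negative regret can hide another's positive regret. We count positive regret twice. A run with agent weights $\lambda$ then controls the weighted regret for all weights within a constant factor of $\lambda$. An analytic-center search over $\lambda$ finishes after $O(n\ln(4/\eps))$ runs.

\paragraph{Nash equilibria.}
For the lower bound, we arrange the distributions along a hidden path and force every approximate Nash equilibrium to concentrate on its last vertex. The payoffs that reveal the neighbors of a vertex are hidden behind noisy parities. Reading them takes $\Omega(\eps^{-2}d)$ samples from nearby vertices, and this must be done $\Omega(k)$ times.

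\subsection{Related Techniques}
\paragraph{Upper bounds.}
The first-order invariance of the potential is the Blackwell condition \cite{CL03}. Revising the weights of earlier rounds is inspired by totally corrective boosting \cite{WLR06}. Retreating toward an earlier iterate is the Lookahead step \cite{ZLBH19}, which has been used to suppress rotation in games \cite{CPSFJ21}. Sampling from the difference of two iterates comes from \cite{CJST19}, and arranging difference estimators on a binary tree appears in \cite{AFKT21}. What we add is the movement bound for arbitrary payoffs and its use for on-demand sampling.

\paragraph{Lower bounds.}
We embed a path in a fixed-point problem following \cite{HPV89}, and we use an imitation game as in \cite{Bab16}. Known payoff-query and communication lower bounds, such as \cite{GR18}, do not directly give Theorem~\ref{thm:nash}, because one datapoint carries information about all hypotheses at once. A bound of $\Omega(\eps^{-2}dk)$ was known for returning a single deterministic $h\in\cH$ in MDL \cite{ZZCDL24}. That bound disappears when mixed strategies are allowed, whereas ours concerns mixed strategies.

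\section{Remaining Open Problems}
\paragraph{Correlated equilibria.}
In Theorem~\ref{thm:cce}, the learner gains at most $\eps$ even if it deviates after seeing its recommendation. We do not obtain the same guarantee for the agent.
\begin{problem}
What is the sample complexity of correlated equilibria in multi-distribution games?
\end{problem}

\paragraph{Sharper rates.}
We do not claim that the powers of $\Lambda$ or of $n$ are optimal.
\begin{problem}
Can $\Lambda$ be removed from Theorem~\ref{thm:cce}? Do $\tO(\eps^{-2}n(d+k))$ samples suffice for $n$ agents?
\end{problem}

\appendix
\section{Omitted Proofs}
We make the usual measurability assumptions on $\cH$. Besides the Azuma--Hoeffding and Pinsker inequalities, we use two standard lemmas.

\begin{lemma}[{\cite[Theorem 6.8]{SB14}}]\label{lem:vc}
There is a universal constant $C_0$ such that, given $N\ge1$ i.i.d.\ samples from any distribution, with probability at least $1-\delta$ the empirical and true risks of every $h\in\cH$ differ by at most $C_0\sqrt{(d+\ln(1/\delta))/N}$.
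\end{lemma}

\begin{lemma}\label{lem:lse}
For $G,G'\in\mathbb R^k$, let $\lse(G)=\ln\sum_je^{G_j}$, and let $w\propto\exp(G)$ and $w'\propto\exp(G')$ be probability vectors.
\begin{enumerate}
\item[(i)] $\lse(G')=\lse(G)+\langle w,G'-G\rangle+\KL(w\|w')$.
\item[(ii)] If $\langle w,g\rangle=0$ and the entries of $g$ lie in an interval of length $1$, then $\lse(G+\eta g)\le\lse(G)+\eta^2/8$.
\end{enumerate}
\end{lemma}
Part (i) follows from $\ln w_j=G_j-\lse(G)$. Part (ii) is Hoeffding's lemma.

\subsection{Proof of Theorem~\ref{thm:cce} (Row 5 of Table~\ref{tab:bounds})}
We describe the algorithm for $n$ agents with positive weights $\lambda_1,\dots,\lambda_n$ summing to $1$. Theorem~\ref{thm:cce} needs only $n=1$ and $\lambda_1=1$.

Let $\eta=\eps/20$, and let $T=2^J$ be the least power of two with $\eta^2T\ge n\ln k$. Then $J\ge1$ and $\eta^2T<2n\ln k$. Set
\[
\beta=\frac1{J+1},\qquad
M=\Big\lceil\frac{16C_0^2(J+1)^2(d+\ln(4T/\delta))}{\eps^2}\Big\rceil,\qquad
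r=\Big\lceil\frac{2\ln(2nkT/\delta)}{\eta^2T}\Big\rceil .
\]
For a state $G=(G_1,\dots,G_n)$ with $G_p\in\mathbb R^k$, define
\[
\Phi_p(G)=\lse(G_p)+\lambda_p\eta^2T,\qquad \psi(a)=\max\{a,2a\},\qquad \Psi(G)=\sum_{p}\psi(\Phi_p(G)).
\]
The term $\lambda_p\eta^2T$ is a margin for sampling noise. For $1\le s\le t\le T$, let
\[
\alpha_{t,s}=(1-\beta)^{|\{m\le t\,:\ m^-<s\le m\}|}.
\]

\begin{algorithm}[ht]
\caption{Damped Hedge.}
\label{alg:damped}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Hypotheses $\cH$, example oracles, weights $\lambda$, parameters $\eps,\delta$;
\STATE Let $G^{(0)}=0$, let $w^{(0)}$ be uniform, and let $\hL^{(0)}$ be the empirical risk on $M$ samples from $D_{w^{(0)}}$;
\FOR{$t=1,\dots,T$}
\STATE Let $h^{(t)}$ minimize $\hL^{(t-1)}$ over $\cH$;
\STATE For each $p$ and $j$, let $\widehat u_{p,j}$ be the average of $u_p(h^{(t)},z)$ over $r$ independent draws of $i_{-p}\sim w^{(t-1)}_{-p}$ and $z\sim D_{(j,i_{-p})}$, and let $\widehat g^{(t)}_{p,j}=\widehat u_{p,j}-\langle w^{(t-1)}_p,\widehat u_p\rangle$;
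\STATE For each $p$, set $G_p^{(t)}=(1-\beta)\big(G_p^{(t-1)}+\eta\lambda_p\widehat g_p^{(t)}\big)+\beta G_p^{(t^-)}$ and $w_p^{(t)}\propto\exp(G_p^{(t)})$, and let $w^{(t)}=\bigotimes_pw_p^{(t)}$;
\IF{$\Psi(G^{(t)})\le0$ or $t=T$}
\STATE Let $W=\sum_{s\le t}\alpha_{t,s}$, and let $\pi$ draw $s$ with probability $\alpha_{t,s}/W$ and play $h^{(s)}$ and $i\sim w^{(s-1)}$;
\STATE Return $\pi$ and the numbers $c_p=\Phi_p(G^{(t)})/(\eta\lambda_pW)$;
\ENDIF
\STATE Write $w^{(t)}-w^{(t^-)}=v_t(\nu_+-\nu_-)$ for distributions $\nu_\pm$, where $v_t=\frac12\|w^{(t)}-w^{(t^-)}\|_1$;
\STATE Let $\hL_\pm$ be the empirical risk on $\lceil Mv_t^2\rceil$ fresh samples from $D_{\nu_\pm}$;
\STATE Set $\hL^{(t)}=\hL^{(t^-)}+v_t(\hL_+-\hL_-)$, the last term being zero if $v_t=0$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\tau$ be the round in which the algorithm returns. We first unroll the recursion.

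\begin{fact}\label{fact:unroll}
We have $1/4\le\alpha_{t,s}\le1$. If numbers or vectors satisfy $X_t=(1-\beta)(X_{t-1}+a_t)+\beta X_{t^-}$ for all $t$, then $X_t=X_0+\sum_{s\le t}\alpha_{t,s}a_s$.
\end{fact}
\begin{proof}
The intervals $(m^-,m]$ are distinct dyadic subintervals of $(0,T]$, and $s$ lies in only $J+1$ dyadic subintervals. So $\alpha_{t,s}\ge(1-\beta)^{J+1}\ge1/4$.

We prove the formula by induction on $t$, comparing the coefficients of $a_s$. Every $m\in(t^-,t]$ has $m^-\ge t^-$. Hence $\alpha_{t,s}=\alpha_{t-1,s}=\alpha_{t^-,s}$ for $s\le t^-$. For $t^-<s<t$ we have $\alpha_{t,s}=(1-\beta)\alpha_{t-1,s}$, and finally $\alpha_{t,t}=1-\beta$. All three cases agree with the recursion.
\end{proof}

The next lemma is deterministic. It uses nothing about the vectors $\widehat u_p$ except that they lie in $[0,1]^k$.

\begin{lemma}[Movement bound]\label{lem:move}
For every $t\le\tau$,
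\[
\Psi(G^{(t)})+\frac\beta4\sum_{s\le t}\KL\big(w^{(s)}\|w^{(s^-)}\big)\le5\eta^2T .
\]
Consequently, $\sum_{t<\tau}v_t^2\le20(J+1)\,n\ln k$.
\end{lemma}
\begin{proof}
Fix $t$ and let $G_p^+=G_p^{(t-1)}+\eta\lambda_p\widehat g_p^{(t)}$. Lemma~\ref{lem:lse}(ii) gives $\Phi_p(G^+)\le\Phi_p(G^{(t-1)})+\eta^2\lambda_p^2/8$.

Expand both $\lse(G_p^+)$ and $\lse(G_p^{(t^-)})$ around $G_p^{(t)}=(1-\beta)G_p^++\beta G_p^{(t^-)}$ using Lemma~\ref{lem:lse}(i). Average the two identities with weights $1-\beta$ and $\beta$. The linear terms cancel. Dropping one nonnegative divergence leaves
\[
\Phi_p(G^{(t)})\le(1-\beta)\Phi_p(G^+)+\beta\Phi_p(G^{(t^-)})-\beta\,\KL\big(w_p^{(t)}\|w_p^{(t^-)}\big).
\]
The function $\psi$ is convex, with slopes between $1$ and $2$. Apply it and sum over $p$, using $\sum_p\lambda_p^2\le1$ and the additivity of $\KL$ over products:
\[
\Psi(G^{(t)})\le(1-\beta)\big(\Psi(G^{(t-1)})+\eta^2/4\big)+\beta\Psi(G^{(t^-)})-\beta\,\KL\big(w^{(t)}\|w^{(t^-)}\big).
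\]
So $X_t=\Psi(G^{(t)})$ satisfies the recursion of Fact~\ref{fact:unroll} with some $a_t\le\eta^2/4-\beta\,\KL(w^{(t)}\|w^{(t^-)})$. Since $X_0=2(n\ln k+\eta^2T)\le4\eta^2T$, the first claim follows.

For the second claim, take $t=\tau-1$, where $\Psi(G^{(t)})>0$. Then use Pinsker's inequality $v_s^2\le\frac12\KL(w^{(s)}\|w^{(s^-)})$ and $\eta^2T<2n\ln k$.
\end{proof}

\begin{lemma}\label{lem:run}
Algorithm~\ref{alg:damped} always satisfies $\sum_p\lambda_p\psi(c_p)\le\eps$, and it always draws at most
\begin{equation}\label{eq:count}
M\big(1+40(J+1)\,n\ln k\big)+2T+nk\big(T+2\eta^{-2}\ln(2nkT/\delta)\big)
\end{equation}
samples. With probability at least $1-\delta$, both of the following hold:
\begin{enumerate}
\item[(a)] $\cL_{w^{(t-1)}}(h^{(t)})\le\inf_{h\in\cH}\cL_{w^{(t-1)}}(h)+\eps$ for all $t\le\tau$;
\item[(b)] $\Reg_p(\pi)\le c_p$ for all $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
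Since $\psi$ is positively homogeneous, $\sum_p\lambda_p\psi(c_p)=\Psi(G^{(\tau)})/(\eta W)$. If this is positive, then $\tau=T$ and $W\ge T/4$, and Lemma~\ref{lem:move} bounds it by $20\eta=\eps$.

The algorithm draws at most $M+\sum_{t<\tau}2(Mv_t^2+1)+nkrT$ samples. By Lemma~\ref{lem:move} and the choice of $r$, this is at most~\eqref{eq:count}.

\emph{Part (a).} The algorithm forms fewer than $2T$ empirical risks. For each, the distribution and the sample size are fixed before its samples are drawn. Apply Lemma~\ref{lem:vc} conditionally on the past, with confidence $\delta/(4T)$, and let $\eps'=\eps/(4(J+1))$. With probability at least $1-\delta/2$, the estimate $\hL^{(0)}$ has uniform error at most $\eps'$, and each $\hL_\pm$ of round $t$ has uniform error at most $\eps'/v_t$.

Now $\cL_{w^{(t)}}=\cL_{w^{(t^-)}}+v_t(\cL_{\nu_+}-\cL_{\nu_-})$. So the uniform error of $\hL^{(t)}$ exceeds that of $\hL^{(t^-)}$ by at most $2\eps'$. Every $t<T$ has at most $J$ nonzero binary digits, so this error is at most $(2J+1)\eps'\le\eps/2$. Part (a) follows.

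\emph{Part (b).} For $s\le\tau$, let
\[
g^{(s)}_{p,j}=\E_{i\sim w^{(s-1)}}\big[\cU_{p,(j,i_{-p})}(h^{(s)})-\cU_{p,i}(h^{(s)})\big],
\]
and set $g^{(s)}=\widehat g^{(s)}=0$ for $s>\tau$. Given the past, $\widehat g^{(s)}_{p,j}$ is an average of $r$ i.i.d.\ variables in $[-1,1]$ with mean $g^{(s)}_{p,j}$. For fixed $t$ the weights $\alpha_{t,s}$ are deterministic, so Azuma--Hoeffding gives
\[
\Pr\Big[\sum_{s\le t}\alpha_{t,s}\big(g^{(s)}_{p,j}-\widehat g^{(s)}_{p,j}\big)>\eta T\Big]\le e^{-\eta^2Tr/2}\le\frac{\delta}{2nkT}.
\]
With probability at least $1-\delta/2$, this event occurs for no $t,p,j$. By Fact~\ref{fact:unroll}, $G_p^{(\tau)}=\eta\lambda_p\sum_{s\le\tau}\alpha_{\tau,s}\widehat g_p^{(s)}$. Therefore
\[
W\cdot\Reg_p(\pi)=\max_j\sum_{s\le\tau}\alpha_{\tau,s}g^{(s)}_{p,j}\le\frac{\max_jG^{(\tau)}_{p,j}}{\eta\lambda_p}+\eta T\le\frac{\Phi_p(G^{(\tau)})}{\eta\lambda_p}=Wc_p.\qedhere
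\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cce}]
Take $n=1$. Averaging Lemma~\ref{lem:run}(a) over $\pi$ gives the learner's condition. Part (b) gives $\Reg_1(\pi)\le c_1\le\psi(c_1)\le\eps$. Since $T=O(\eps^{-2}\ln k)$ and $J+1=O(\Lambda)$, the count~\eqref{eq:count} is the claimed bound.

Each $\hL^{(t)}$ is a signed combination of zero-one losses. Because $-\one[h(x)\ne y]=\one[h(x)\ne-y]-1$, a negative weight can be made positive by flipping the label. Minimizing $\hL^{(t)}$ therefore takes one weighted ERM call.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many} (Row 6 of Table~\ref{tab:bounds})}
Let $Q=1+\lceil30n\ln(4/\eps)\rceil$. We run Algorithm~\ref{alg:damped} at most $Q$ times, each time with accuracy $\eps/2$ and confidence $\delta/Q$. Let $(\pi^s,c^s)$ be the output of run $s$. This run uses the weights $\lambda^s$ that maximize $F(\lambda)=\sum_p\ln\lambda_p$ over
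\[
S_s=\big\{\lambda\in\Delta_n:\ \langle\lambda,c^{s'}\rangle\ge\eps/2\ \text{ for all }s'<s\big\},
\]
where $\Delta_n$ is the probability simplex. We stop as soon as some convex combination of $c^1,\dots,c^s$ has all coordinates at most $\eps$, and we return the same combination of $\pi^1,\dots,\pi^s$. We give up if $S_s$ has no point with positive coordinates.

With probability at least $1-\delta$, parts (a) and (b) of Lemma~\ref{lem:run} hold in every run. Assume that they do. Since $\Reg_p$ is convex in $\pi$, anything we return is an $\eps$-CCE. Also, $c^s_p\ge\Reg_p(\pi^s)\ge-1$. It remains to show that we stop within $Q$ runs.

Suppose that we do not stop after run $s$. By the minimax theorem, some $\lambda^*\in\Delta_n$ has $\langle\lambda^*,c^{s'}\rangle\ge\eps$ for all $s'\le s$. Let $\lambda^\circ=(1-\eps/4)\lambda^*+(\eps/4)(1/n,\dots,1/n)$. Then $\langle\lambda^\circ,c^{s'}\rangle\ge(1-\eps/4)\eps-\eps/4\ge\eps/2$, so $\lambda^\circ\in S_{s+1}$. Hence we do not give up, and
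\begin{equation}\label{eq:floor}
F(\lambda^{s+1})\ge F(\lambda^\circ)\ge n\ln\frac{\eps}{4n}.
\end{equation}

Let $\rho_p=\lambda_p^{s+1}/\lambda_p^s$. If every $\rho_p$ were in $[3/4,3/2]$, we would have $\lambda^{s+1}_pc^s_p\le\frac34\lambda_p^s\psi(c_p^s)$ for every $p$. Lemma~\ref{lem:run} would then give $\langle\lambda^{s+1},c^s\rangle\le3\eps/8$, contradicting $\lambda^{s+1}\in S_{s+1}$. So some $\rho_p$ lies outside this interval, and it satisfies $\rho_p-1-\ln\rho_p\ge1/30$.

Since $\lambda^s$ maximizes $F$ over the convex set $S_s\supseteq S_{s+1}$, first-order optimality gives $\sum_p(\rho_p-1)\le0$. Thus
\[
F(\lambda^{s+1})-F(\lambda^s)=\sum_p\ln\rho_p\le-\sum_p(\rho_p-1-\ln\rho_p)\le-\frac1{30}.
\]
The same holds for all earlier runs, and $F(\lambda^1)=n\ln(1/n)$. Together with~\eqref{eq:floor}, this forces $s\le30n\ln(4/\eps)<Q$.

By~\eqref{eq:count}, one run draws $\tO(\eps^{-2}(nd+n^2k))$ samples. Multiplying by $Q$ proves the theorem.\qed

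\subsection{Proof of Theorem~\ref{thm:nash} (Row 7 of Table~\ref{tab:bounds})}
For the upper bound, draw $O(\eps^{-2}(d+\ln(k/\delta)))$ samples from each distribution. For fixed $z$, the utility $u(h(x),z)$ is an affine function of $h(x)$ with bounded coefficients. By Rademacher contraction, Lemma~\ref{lem:vc} therefore applies to it as well, up to constants. So with probability $1-\delta$, all risks and utilities are estimated within $\eps/2$. The empirical game has finitely many distinct strategies and hence a Nash equilibrium. This is an $\eps$-Nash equilibrium of the true game.

We turn to the lower bound. Let $m=k-1$, and index the distributions by $0,1,\dots,m$. Let $\sigma$ be a permutation of $[m]$ with $\sigma(l)=l$ for $l\le4$. We view it as the directed path $\sigma(1)\to\dots\to\sigma(m)$. Let $\mathcal N(v)$ be the set of vertices within four steps of $v$ in either direction, so that $|\mathcal N(v)|\le9$.

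\paragraph{A map with a hidden fixed point.}
Let $K=\{\xi\in\mathbb R^m:\xi\ge0,\ \|\xi\|_1\le1\}$. Let $\gamma:[0,m]\to K$ be the piecewise linear curve with $\gamma(0)=0$ and $\gamma(l)=e_{\sigma(l)}$, where the $e_j$ are the standard basis vectors. Extend $\gamma$ to $\mathbb R$ by clamping its argument to $[0,m]$. We call $\gamma([l,l+1])$ \emph{segment $l$}, for $0\le l<m$.

Let $\rho(\xi)$ be the $\ell_\infty$ distance from $\xi$ to the curve. Define
\[
\omega_j(\xi)=\max\{\xi_{\sigma(j)}-\tfrac1{10},\,0\}\quad(j\in[m]),\qquad
P(\xi)=\frac{\sum_jj\,\omega_j(\xi)}{\max\{\sum_j\omega_j(\xi),\,1/2\}} .
\]
Suppose that $\xi$ is within $\ell_\infty$ distance $1/10$ of segment $l$. Then $\omega(\xi)$ is supported on $\{l,l+1\}$. If $l\ge1$, then also $\xi_{\sigma(l)}+\xi_{\sigma(l+1)}\ge4/5$, and so $\sum_j\omega_j(\xi)\ge3/5$. It follows that
\begin{equation}\label{eq:near}
P(\xi)\in[l,l+1],\qquad\text{and}\qquad \max\{\xi_{\sigma(l)},\xi_{\sigma(l+1)}\}\ge2/5\ \text{ if }l\ge1 .
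\end{equation}
Define $\varphi:K\to K$ by $\varphi(\xi)=0$ if $\rho(\xi)\ge1/10$, and otherwise by
\[
\varphi(\xi)=\min\{1,\,2-20\rho(\xi)\}\cdot\gamma\Big(P(\xi)+\max\{3-120\rho(\xi),\,-3\}\Big).
\]
Points on the curve are sent forward, points at distance $1/20$ are sent backward, and distant points are sent to the origin. Call $\xi$ \emph{heavy} if $\|\xi\|_\infty\ge2/5$, and let $v(\xi)$ be the first index of a largest coordinate.

\begin{lemma}\label{lem:map}
The map $\varphi$ has the following properties.
\begin{enumerate}
\item[(a)] It is $160$-Lipschitz in $\ell_\infty$.
\item[(b)] If $\|\varphi(\xi)-\xi\|_\infty\le1/120$, then $\xi_{\sigma(m)}>1/2$.
\item[(c)] If $\xi$ is not heavy, then $\varphi(\xi)$ does not depend on $\sigma$. If $\xi$ is heavy, then $\varphi(\xi)$ is supported on $\mathcal N(v(\xi))$. In that case it is determined by $\xi$ and the ordered lists of the four predecessors and four successors of $v(\xi)$, where a list is shorter if the path begins or ends sooner.
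\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\zeta=\|\xi-\xi'\|_\infty$. We may assume $\zeta\le1/10$. If $\rho(\xi')\ge1/10$, then $\varphi(\xi')=0$ and $\|\varphi(\xi)\|_\infty\le20\zeta$, and symmetrically for $\xi$. So suppose that $\xi$ and $\xi'$ are within $1/10$ of segments $l$ and $l'$, with $l\le l'$.

If $l'\ge1$, then the coordinate of $\xi'$ given by~\eqref{eq:near} is at least $3/10$ in $\xi$. Hence $l'\le l+1$. At both points we therefore have
\[
P-l=\frac{\omega_{l+1}+2\omega_{l+2}}{\max\{\omega_l+\omega_{l+1}+\omega_{l+2},\,1/2\}}\in[0,2],
\]
where $\omega_0=\omega_{m+1}=0$. The numerator and the denominator each change by at most $3\zeta$, so $P$ changes by at most $18\zeta$. Since $\rho$ and $\gamma$ are $1$-Lipschitz, $\varphi$ changes by at most $(20+18+120)\zeta$.

(b) Suppose first that $\rho(\xi)>1/20$. Then $\varphi(\xi)$ is not on the curve, so it is nonzero. This forces $\rho(\xi)<1/10$ and $P(\xi)>3$. Let segment $l$ be nearest to $\xi$. By~\eqref{eq:near}, $l\geq3$ and $\xi$ is at least $2/5$ at $\sigma(l)$ or at $\sigma(l+1)$. But $P(\xi)-3\le l-2$, so $\varphi(\xi)$ vanishes at both coordinates. This is a contradiction.

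Hence $\rho(\xi)\le1/20$, and $\varphi(\xi)=\gamma(t)$ for some $t\in[0,m]$. Then $\rho(\xi)\le1/120$, which gives $t\ge\min\{m,P(\xi)+2\}$. On the other hand, \eqref{eq:near} gives $|t-P(\xi)|\le1$. So $t=m$ and $\xi_{\sigma(m)}\ge119/120$.

(c) By~\eqref{eq:near}, a point that is not heavy can be within $1/10$ only of segment $0$. The argument of $\gamma$ is then at most $4$, and $\sigma(1),\dots,\sigma(4)$ are fixed. If $\xi$ is heavy and $v(\xi)=\sigma(j)$, only segments $j-1$ and $j$ can be within $1/10$ of $\xi$. These segments determine whether $\rho(\xi)<1/10$ and, if so, the values of $\rho(\xi)$ and $P(\xi)-j$. The argument of $\gamma$ then lies in $[j-4,j+4]$.
\end{proof}

\paragraph{The game.}
Let $q$ be a large universal constant. Let $\cA\subset K$ be the set of averages of $q$ vectors from $\{0,e_1,\dots,e_m\}$, so that $|\cA|\le k^q$. Every $\xi\in K$ has some $a\in\cA$ with $\|a-\xi\|_2^2\le1/q$, as one sees by averaging $q$ independent such vectors with mean $\xi$. For $a\in\cA$ and $i\in\{0,\dots,m\}$, with the convention $a_0=\varphi_0(a)=0$, define
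\begin{align*}
A^1(a,i)&=\one[a\text{ is heavy and }i=v(a)], & A^0(a,i)&=2a_i-\|a\|_2^2-A^1(a,i),\\
B^1(a,i)&=\one[a\text{ is heavy}]\,\varphi_i(a), & B^0(a,i)&=\varphi_i(a)-a_i-B^1(a,i).
\end{align*}
We have $|A^0|\le2$ and $|A^1|,|B^0|,|B^1|\le1$. By Lemma~\ref{lem:map}(c), $A^0$ and $B^0$ do not depend on $\sigma$. Moreover, $A^1(a,i)$ and $B^1(a,i)$ vanish unless $a$ is heavy and $i\in\mathcal N(v(a))$.

Let $d'=\lfloor d/2\rfloor$ and $\theta=4q\eps$. We choose the constants $c$ and $C$ of the theorem so that
\[
\theta\le1/3,\qquad d'\ge120,\qquad k^q\,2^{-d'/4}\le1/10 .
\]
A feature vector $x$ has one block $(b_a,s_a)\in\{\pm1\}\times(\mathbb F_2^{d'}\cup\{\bot\})$ for each $a\in\cA$. For $\kappa\in\mathbb F_2^{d'}$, let $\chi_\kappa(s)=(-1)^{\langle\kappa,s\rangle}$ and $\chi_\kappa(\bot)=1$. The class $\cH$ consists of the hypotheses
\[
h_{a,\kappa}(x)=b_a\,\chi_\kappa(s_a),\qquad a\in\cA,\ \kappa\in\mathbb F_2^{d'} .
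\]
Thus $|\cH|\le k^q2^{d'}\le2^d$. A datapoint is $z=(x,y,y')$, and the agent's utility is $u(h,z)=\one[h(x)=y']$.

An instance is given by $\sigma$ and by a \emph{key} $\kappa_a\in\mathbb F_2^{d'}$ for each $a\in\cA$. To sample from $D_i$, draw independent uniform signs $y$ and $y'$. Then draw the blocks independently as follows.
\begin{itemize}
\item With probability $1/2$, set $s_a=\bot$ and draw the sign $b_a$ with mean $\theta\big(A^0(a,i)y+B^0(a,i)y'\big)$.
\item Otherwise, draw $s_a$ uniformly from $\mathbb F_2^{d'}$ and draw $b_a$ with mean $\theta\chi_{\kappa_a}(s_a)\big(A^1(a,i)y+B^1(a,i)y'\big)$.
\end{itemize}
By the orthogonality of the characters $\chi_\kappa$,
\begin{equation}\label{eq:payoffs}
\begin{aligned}
\cL_i(h_{a,\kappa})&=\tfrac12-\tfrac\theta4\big(A^0(a,i)+\one[\kappa=\kappa_a]A^1(a,i)\big),\\
\cU_i(h_{a,\kappa})&=\tfrac12+\tfrac\theta4\big(B^0(a,i)+\one[\kappa=\kappa_a]B^1(a,i)\big).
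\end{aligned}
\end{equation}

\begin{lemma}\label{lem:end}
For a large enough universal constant $q$, the agent's strategy $w$ in every $\eps$-Nash equilibrium satisfies $w_{\sigma(m)}>1/2$.
\end{lemma}
\begin{proof}
Measure both players' payoffs by the expressions in parentheses in~\eqref{eq:payoffs}. On this scale, neither player can gain more than $4\eps/\theta=1/q$ by deviating.

Let $\xi=(w_1,\dots,w_m)\in K$. Call $(a,\kappa)$ \emph{bad} if $a$ is heavy and $\kappa\ne\kappa_a$. The learner's payoff from $h_{a,\kappa}$ against $w$ is
\[
\|\xi\|_2^2-\|a-\xi\|_2^2-\one[\text{bad}]\,\xi_{v(a)} .
\]
Some hypothesis achieves at least $\|\xi\|_2^2-1/q$. Put $\zeta=\sqrt{2/q}\le1$. Under the learner's equilibrium strategy we then have
\[
\E\|a-\xi\|_2^2+\E\big[\one[\text{bad}]\,\xi_{v(a)}\big]\le\zeta^2 .
\]
In particular, $\E\|a-\xi\|_\infty\le\zeta$. A heavy $a$ has $\xi_{v(a)}\ge2/5-\|a-\xi\|_\infty$, so $\Pr[\text{bad}]\le\frac52(\zeta^2+\zeta)\le5\zeta$.

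The agent's payoff from action $0$ is zero. Its payoff from action $i\ge1$ is $\E[\one[\text{not bad}]\varphi_i(a)-a_i]$, which is within $166\zeta$ of $\varphi_i(\xi)-\xi_i$ by Lemma~\ref{lem:map}(a). Consider the deviation that plays each $i\ge1$ with probability $\varphi_i(\xi)$ and plays $0$ otherwise. Since $\|\varphi(\xi)-\xi\|_1\le2$, it gains at least $\|\varphi(\xi)-\xi\|_2^2-332\zeta$. Hence
\[
\|\varphi(\xi)-\xi\|_2^2\le1/q+332\zeta\le120^{-2}
\]
for large $q$. Lemma~\ref{lem:map}(b) completes the proof.
\end{proof}

\paragraph{Hiding the path.}
Fix an algorithm that draws at most $N$ samples, and let the keys be independent and uniform. Let $N_0=\lfloor d'/(120\theta^2)\rfloor$, so that $N_0=\Omega(\eps^{-2}d)$. A vertex $i\in[m]$ is \emph{saturated} once $D_i$ has been sampled $N_0$ times. A heavy $a\in\cA$ is \emph{locked} as long as no vertex of $\mathcal N(v(a))$ is saturated.

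For a sample drawn from $D_i$, write $\mu_a=\theta(A^1(a,i)y+B^1(a,i)y')$. Define
\[
Z_a(\kappa)=\prod\big(1+\mu_a\,b_a\,\chi_\kappa(s_a)\big),
\]
where the product runs over the samples that were requested while $a$ was locked and that have $s_a\ne\bot$. Every factor is positive, because $|\mu_a|\le2\theta<1$.

We compare the real experiment with an \emph{ideal} one, which differs as follows. While $a$ is locked, $b_a$ is a uniform sign whenever $s_a\ne\bot$. At the moment $a$ becomes unlocked, its key is drawn with probability proportional to $Z_a(\kappa)$. From then on, block $a$ is generated with this key as in the real experiment.

\begin{lemma}\label{lem:hide}
For every $\sigma$ and every value of the algorithm's random coins, the sample sequences in the real and ideal experiments are within total variation distance $1/10$.
\end{lemma}
\begin{proof}
Switch the heavy blocks from real to ideal one at a time, and consider the step that switches $a$. The keys are independent, and the blocks of a sample are conditionally independent. So the probability of a sample sequence factorizes over the blocks, and only the factor of $a$ changes.

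Let $Y_a(\kappa)$ be the product analogous to $Z_a(\kappa)$ over the samples requested after $a$ is unlocked. Let $\bar Z=\E_\kappa Z_a(\kappa)$ for uniform $\kappa$. Up to a common term, the factor of $a$ is $\E_\kappa[Z_a(\kappa)Y_a(\kappa)]$ when $a$ is real, and $\E_\kappa[Z_a(\kappa)Y_a(\kappa)]/\bar Z$ when $a$ is ideal. The likelihood ratio is therefore $\bar Z$.

Now take expectations in the experiment where $a$ is ideal, so that $\E\bar Z=1$. While $a$ is locked and $s_a\ne\bot$, the pair $(b_a,s_a)$ is uniform given the past and $y,y'$. Hence
\[
\E_{b_a,s_a}\big[(1+\mu_ab_a\chi_\kappa(s_a))(1+\mu_ab_a\chi_{\kappa'}(s_a))\big]=1+\mu_a^2\,\one[\kappa=\kappa'] .
\]
For $\kappa\ne\kappa'$, the running product $Z_a(\kappa)Z_a(\kappa')$ is thus a martingale with mean $1$.

For $\kappa=\kappa'$, let $R$ count the samples requested from $\mathcal N(v(a))$ while $a$ is locked. Then $R\le9N_0$, and all other samples in the product have $\mu_a=0$. So $Z_a(\kappa)^2(1+4\theta^2)^{-R}$ is a supermartingale, and $\E Z_a(\kappa)^2\le e^{36\theta^2N_0}\le e^{0.3d'}$. Altogether,
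\[
\E(\bar Z-1)^2\le2^{-d'}e^{0.3d'}\le2^{-d'/2}.
\]
This step therefore costs at most $2^{-d'/4}$ in total variation. There are at most $k^q$ steps.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:nash}]
Draw $\sigma$ uniformly subject to $\sigma(l)=l$ for $l\le4$. Suppose that $N\le N_0(m-8)/64$.

The ideal experiment can be simulated by accessing $\sigma$ only through queries for the successor or the predecessor of a vertex. Whenever a vertex becomes saturated, the simulator walks eight steps from it in each direction. This tells it which $a$ have become unlocked. By Lemma~\ref{lem:map}(c), it also determines $A^1(a,\cdot)$ and $B^1(a,\cdot)$ for those $a$. Nothing else in the ideal experiment depends on $\sigma$.

At the end, if the output has $w_i>1/2$ for some $i\in[m]$, the simulator asks for the successor of $i$. In all, it makes at most $16N/N_0+1\le(m-4)/4$ queries. If $w_{\sigma(m)}>1/2$, one of them asks for the successor of $\sigma(m)$.

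Until that happens, the known edges split $[m]$ into directed fragments. Given the answers so far, $\sigma$ is a uniformly random ordering of these fragments that begins with the fragment containing $1$. There are initially $m-4$ other fragments, and each query reduces their number by at most one. So each query asks for the successor of $\sigma(m)$ with conditional probability at most $\frac{4}{3(m-4)}$. By a union bound, $w_{\sigma(m)}>1/2$ has probability at most $1/3$ in the ideal experiment.

By Lemmas~\ref{lem:end} and~\ref{lem:hide}, the algorithm finds an $\eps$-Nash equilibrium of the random instance with probability at most $1/3+1/10<2/3$. An algorithm that succeeds with probability $2/3$ on every instance must therefore have $N>N_0(k-9)/64=\Omega(\eps^{-2}dk)$.
\end{proof}

\end{document}
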